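# Tight Efficiency Bounds for Database-assisted Channel Selection in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** White-space access points (APs) choose among the channels that a geo-location database declares vacant. We determine how much system throughput is lost when they choose selfishly under the physical interference model. We consider up to $N$ APs in the plane with path loss factor $\theta>2$, at least $m$ vacant channels each, bounded near-field gain, and boundary SNR between $1$ and $\sigma$, where $N\ge 2m\ge4$. With equal powers and coverage radii, the worst-case ratio of optimal to equilibrium throughput is $\Theta((N/m)^{2/(\theta+2)}+\log\sigma)$, for the best pure Nash equilibrium as well as the worst. With equal powers, arbitrary radii and bounded $\sigma$, the ratio for the worst equilibrium is $\Theta(\sqrt{N/m})$. Both are cases of one formula, which is tight for every ratio of radii, every $\sigma$, and every power ratio up to $N/m$. We also construct two-channel networks with location-dependent channel availability in which the cooperative algorithm of Chen and Huang, from its random start, loses a factor $\Omega(N^{2/(\theta+2)})$ for exponentially many iterations, with high probability under every temperature schedule.

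## I. Introduction

A white-space database protects the licensed users of the TV band, but it leaves the secondary APs to resolve their mutual interference. Chen and Huang [1] studied this channel selection problem with Shannon-rate payoffs. For selfish APs, they proved that a Nash equilibrium exists when distances are symmetric, and they bounded the price of anarchy (PoA), the ratio of the worst equilibrium throughput to the optimum. For cooperative APs, they designed a Gibbs sampler whose stationary distribution is nearly optimal.

Two questions remain. First, how inefficient can an equilibrium be? The bound in [1, Corollary 1] can be as small as $\Theta(m/N)$ for $N$ identical APs on $m$ channels, as happens when they are co-located and have SNR $1$. Yet the simulations in [1] show losses below 8%. Second, does the cooperative algorithm recover the loss in reasonable time?

We answer both questions for planar networks with $\theta>2$, bounded near-field gain, and boundary SNR in $[1,\sigma]$. The main results are as follows (Table I lists special cases).

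- *Efficiency guarantee:* Every equilibrium attains an $\Omega(1/\Phi)$ fraction of the optimum, where $\Phi$ is the explicit function (3). This holds for arbitrary channel lists, for coarse correlated equilibria, and for any division of the APs among operators. It therefore covers the mixture of cooperative and selfish APs that [1] leaves for future work.
- *Matching networks:* When $N\ge2m\ge4$ and the power ratio is at most $N/m$, pure Nash equilibria show that $\Phi$ is the right order. For equal radii, every pure equilibrium of our networks is this inefficient.
- *Limit of cooperation:* On a family of networks with identical APs, some with a single vacant channel, the cooperative algorithm needs exponential time to beat the selfish guarantee by more than a constant factor.

**Table I.** Worst-case PoA for bounded $\sigma$ and $N\ge 2m\ge4$

| | Equal radii | Arbitrary radii |
|---|---|---|
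| Equal powers | $\Theta\big((N/m)^{-2/(\theta+2)}\big)$ | $\Theta\big((N/m)^{-1/2}\big)$ |
| Power ratio $\Lambda\le N/m$ | $\Theta\big((\Lambda N/m)^{-2/(\theta+2)}\big)$ | $\Theta\big((\Lambda N/m)^{-1/2}\big)$ |

Section II introduces the model. Sections III and IV give the guarantee and the matching networks, respectively. Section V treats the cooperative algorithm. Sections VI and VII discuss related work and conclude.

## II. System Model

### A. AP Channel Selection

There are at most $N$ APs. AP $n$ has position $p_n\in\mathbb R^2$, power $P_n$, coverage radius $d_n$, and a list $\mathcal M_n$ of vacant channels. It selects a channel $a_n\in\mathcal M_n$. As in [1], but in normalized units, its throughput is

$$U_n(\boldsymbol a)=\ln\big(1+\mathrm{SINR}_n(\boldsymbol a)\big),\qquad 
\mathrm{SINR}_n(\boldsymbol a)=\frac{P_n/d_n^\theta}{\omega^n_{a_n}+\sum_{i\ne n:\,a_i=a_n}P_i/d_{in}^\theta}.\tag{1}$$

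Here $\omega^n_c$ is the noise of AP $n$ on channel $c$, and $d_{in}$ is the distance from $p_i$ to a benchmark location on the boundary of the coverage disk of $n$. The benchmark may be fixed or may depend on $p_i$. With $r_{in}=|p_i-p_n|$, we always have $|r_{in}-d_n|\le d_{in}\le r_{in}+d_n$. We do not require $d_{in}=d_{ni}$. The system throughput is $W=\sum_nU_n$, and its maximum is $W^*$.

Fix $\theta>2$ and $\kappa\in(0,1/2]$. We assume:

- **(A1)** $d_{in}\ge\kappa d_n$ for all $i\neq n$.
- **(A2)** The boundary SNR $P_n/(d_n^\theta\omega_c^n)$ lies in $[1,\sigma]$ for all $n$ and $c\in\mathcal M_n$.
- **(A3)** $P_n\in[1,\Lambda]$, $d_n\in[1,\rho]$ and $|\mathcal M_n|\ge m$, where $1\le m\le N$.

Assumption (A1) excludes the near-field singularity of the path loss law. Assumption (A2) says that an AP can serve its own coverage area, and (A3) only names parameters. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $\theta$ and $\kappa$.

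Define $k_d(x,y)=(1+|x-y|/d)^{-\theta}$ and $k_{in}=k_{d_n}(p_i,p_n)\le1$. Since $d_{in}\le d_n+r_{in}\le 2d_n+d_{in}\le3d_{in}/\kappa$, we have

$$k_{in}\le(d_n/d_{in})^\theta\le(3/\kappa)^\theta k_{in}.\tag{2}$$

### B. Equilibria and the Loss Factor

The APs are partitioned among operators, and each operator maximizes the total throughput of its APs. The non-cooperative game of [1] has one AP per operator.

**Definition 1 (Coarse Correlated Equilibrium).** A distribution over channel profiles is a coarse correlated equilibrium if no operator can increase its expected payoff by committing to fixed channels for its APs.

Such equilibria always exist, and they include all pure and mixed Nash equilibria. Let $L=\Lambda N/m$, so that $L\ge\Lambda$. The *loss factor* is

$$\Phi=\ln(e\sigma)+\begin{cases}
L^{\frac2{\theta+2}}\big(\ln (e\rho)\big)^{\frac\theta{\theta+2}}+(L\rho^\theta)^{\frac2{\theta+4}}&\text{if }\rho\le L^{1/4},\\[1mm]
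\sqrt L\,\ln\big(e\min\{\sigma,\rho/L^{1/4}\}\big)&\text{if }\rho>L^{1/4}.
\end{cases}\tag{3}$$

## III. Efficiency of Non-Cooperative AP Channel Selection

The idea is to charge the optimal throughput of each jammed AP to the APs that jam it, in proportion to the interference they cause. A crowded AP earns little, but it also bears only a small share of the responsibility.

### A. Interference on a Single Channel

Fix two profiles $\boldsymbol a,\boldsymbol a^*$ and a channel $c$. Let $J=\{i:a_i=c\}$ and $F=\{v:a_v^*=c\}$. For $v\in F$, write $R_v=U_v(\boldsymbol a^*)$ and $\bar R_v=\max\{1,R_v\}$. By (A2), $\bar R_v\le\ln(e\sigma)$. Define

$$Q(x,d)=\sum_{i\in J}P_ik_d(p_i,x),\qquad Q_n=Q(p_n,d_n),$$

$$w_i=\frac{P_i}{\min\{Q_i,L\}}\quad(i\in J),\qquad y_v=\min\Big\{R_v,1,\frac{P_v}{Q_v}\Big\}\quad(v\in F),$$

with $P_v/0=\infty$. For $i\in J$, the sum $Q_i$ includes the term $P_i$. We write $R(\cdot)$, $P(\cdot)$, $w(\cdot)$ and $y(\cdot)$ for sums over sets.

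Let $x$ be a point and $v_0$ a member of $F$ nearest to it. Every other $v\in F$ has the interferer $v_0$ within distance $2|p_v-x|$. Hence $R_v\le\ln(1+\Lambda(1+2|p_v-x|/d_v)^\theta)$, and so

$$\bar R_v\lesssim\ln(eL)+\ln\big(1+|p_v-x|/d_v\big)\qquad(v\ne v_0).\tag{4}$$

We first bound the throughput that fits in a disk.

**Lemma 1.** *Let a nonempty set $G\subseteq F$ lie in a disk of radius $D$, with all coverage radii at least $d$, where $d\le D$. Let $g$ be a member of $G$ of maximum power. For every $z>0$,*
$$\sum_{v\in G\setminus\{g\}:\ \bar R_v\ge z}R_v\bar R_v^2\lesssim(D/d)^2e^{-z/\theta}.$$

*Proof.* For an integer $j\ge1$, let $G_j=\{v\in G\setminus\{g\}:R_v\ge j\}$. Any two members of $G_j\cup\{g\}$ can be named $u,v$ so that $v\in G_j$ and $P_v\le P_u$. Then $e^j-1\le(1+r_{uv}/d)^\theta$, which gives
$$r_{uv}\ge\delta_j:=d\big((e^j-1)^{1/\theta}-1\big)\gtrsim de^{j/\theta}.$$
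If $G_j\neq\emptyset$, then $\delta_j\le2D$, and comparing areas gives $|G_j|\le(4D/\delta_j)^2\lesssim(D/d)^2e^{-2j/\theta}$. The terms with $R_v\ge1$ therefore contribute at most
$$\sum_{j\ge\max\{1,\lfloor z\rfloor\}}(j+1)^3|G_j|\lesssim(D/d)^2e^{-z/\theta}.$$

Terms with $R_v<1$ occur only if $z\le1$. Partition the disk into $O((D/d)^2)$ cells of diameter at most $d$. Suppose the members of $G$ in a cell have total power $\Pi$. Each of them, except one of maximum power, satisfies
$$R_v\le 2^\theta P_v/(\Pi-P_v)\le2^{\theta+1}P_v/\Pi.$$
So these terms contribute at most $1+2^{\theta+1}$ per cell. ∎

Next we bound the throughput that a given amount of power can jam. The proof is a rate-weighted version of an averaging argument from [8], [9].

**Lemma 2.** *Let $G\subseteq F$, $J'\subseteq J$, $s\ge1$ and $\tau>0$. Suppose every $v\in G$ satisfies $R_v\le s$ and $\sum_{i\in J'}P_ik_{iv}\ge\tau P_v/R_v$. Then $R(G)\lesssim s^2P(J')/\tau$.*

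*Proof.* Assume $G\ne\emptyset$. For $u\in G$, let $o_u=\sum_{v\in G\setminus\{u\}}R_v^2k_{uv}/P_v$. For each $v\in G$, (2) gives
$$\sum_{u\in G\setminus\{v\}}k_{uv}/P_v\le1/\mathrm{SINR}_v(\boldsymbol a^*)\le1/R_v.$$
Hence $\sum_uR_uo_u\le sR(G)$, and the set $G'=\{u\in G:o_u\le2s\}$ has $R(G')\ge R(G)/2$.

Given $i\in J'$, let $u$ be a member of $G'$ nearest to $p_i$. Every $v\in G'$ has $r_{uv}\le2r_{iv}$, so $k_{iv}\le2^\theta k_{uv}$. Thus $\sum_{v\in G'}R_v^2k_{iv}/P_v\le s^2+2^\theta o_u\lesssim s^2$. By the hypothesis,
$$R(G')\le\frac1\tau\sum_{i\in J'}P_i\sum_{v\in G'}\frac{R_v^2k_{iv}}{P_v}\lesssim\frac{s^2P(J')}\tau.\qquad∎$$

The third lemma bounds the share of one AP in the interference at a point.

**Lemma 3.** *If $i\in J$ and $d+|x-p_i|\ge d_i$, then $Q(x,d)\ge k_d(p_i,x)Q_i$ and*
$$\frac{P_ik_d(p_i,x)}{Q(x,d)}\le w_i\min\Big\{1,\frac{Lk_d(p_i,x)}{Q(x,d)}\Big\}.$$

*Proof.* For $j\in J$, the triangle inequality gives
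$$\frac{k_d(p_j,x)}{k_d(p_i,x)}\ge\Big(1+\frac{r_{ji}}{d+|x-p_i|}\Big)^{-\theta}\ge k_{ji}.$$
Multiplying by $P_j$ and summing proves the first claim. The second follows because $P_i/Q_i\le w_i$ and $P_i\le Lw_i$. ∎

### B. The Charging Argument

We use two elementary estimates. Both follow by splitting the sum where the minimum changes, and the first uses $\theta>2$. For $T>0$,

$$\sum_{\ell\ge0}4^\ell\min\{1,T2^{-\theta\ell}\}\lesssim T^{2/\theta},\qquad
\sum_{\ell\ge0}(\ell+\ln (eL))^3\min\{1,L2^{-\theta\ell}\}\lesssim\ln^4(eL).\tag{5}$$

**Lemma 4.** $R(F)\lesssim\Phi\cdot\big(y(F)+w(J)\big)$.

*Proof.* Put $A=2\theta\Phi$, so that $A\ge\bar R_v$ for all $v\in F$. Call $v$ *blocked* if $R_v>Ay_v$. The other APs contribute at most $Ay(F)$. It suffices to show that the blocked APs have total rate $\lesssim Aw(J)$. A blocked AP must have $y_v=P_v/Q_v$, so

$$Q_v>AP_v/R_v\ge A/R_v.\tag{6}$$

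Suppose first that $\rho>L^{1/4}$ and $\sigma\le\rho/L^{1/4}$. Then $A\ge\sqrt L\ln(e\sigma)$. Apply Lemma 2 with $J'=J$, $s=\ln(e\sigma)$ and $\tau=A$. Since $P(J)\le Lw(J)$, the blocked rate is $\lesssim s^2Lw(J)/A\le Aw(J)$.

For all other parameters, put $z=A/\sqrt L$ and $\lambda=\ln(eL\rho)$. We claim that

$$\ln(e\rho)(L/A)^{2/\theta}\lesssim A,\qquad\rho^2z^{-4/\theta}e^{-z/\theta}\lesssim A,\qquad\lambda\ln^4(eL)\lesssim A.\tag{7}$$

If $\rho\le L^{1/4}$, the first two inequalities follow by rearranging $A\ge L^{2/(\theta+2)}(\ln (e\rho))^{\theta/(\theta+2)}$ and $A\ge(L\rho^\theta)^{2/(\theta+4)}$. The third follows from $\lambda\lesssim\ln(eL)$.

Otherwise $\sigma>\rho/L^{1/4}>1$. Let $\eta=\ln(e\rho/L^{1/4})$. Then $A\ge2\theta\eta\sqrt L$ and $\ln(e\rho)\le\lambda\lesssim\eta\ln(eL)$. These give the first and third inequalities, since $1/\theta<1/2$. The second holds because $z\ge1$ and $e^{-z/\theta}\le e^{-2\eta}\le\sqrt L/\rho^2$. This proves (7).

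For a blocked $v$, call $i\in J$ *far* if $r_{iv}>\rho$ and *near* otherwise. Call a near AP *crowded* for $v$ if $\min\{Q_i,L\}\bar R_v^2>A^2$. Every blocked AP belongs to at least one of the following three sets.

*1) The set $B_1$ of blocked $v$ for which far APs supply at least half of $Q_v$.* Lemma 3 applies to each far AP with $x=p_v$ and $d=d_v$. Together with (6), it gives
$$R(B_1)\le2\sum_{i\in J}w_i\sum_{v\in F}R_v\min\{1,(L/A)R_vk_{iv}\}.$$
Fix $i$. A member of $F$ nearest to $p_i$ contributes at most $A$ to the inner sum. Group the others by the integers $\ell,j\ge0$ with
$$2^\ell\le1+r_{iv}/d_v<2^{\ell+1},\qquad2^j\le d_v<2^{j+1}.$$
There are $O(\ln (e\rho))$ values of $j$. Each term in group $(\ell,j)$ is at most $R_v\bar R_v\min\{1,(L/A)2^{-\theta\ell}\}$.

Apply Lemma 1 to the group with $D=2^{\ell+j+2}$, $d=2^j$ and threshold $1$, and apply (4) to its exceptional member $g$. The sum of $R_v\bar R_v$ over the group is then $\lesssim4^\ell+(\ell+\ln (eL))^2$. By (5) and (7), the inner sum is
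$$\lesssim A+\ln(e\rho)\big((L/A)^{2/\theta}+\ln^4(eL)\big)\lesssim A.$$

*2) The set $B_2$ of blocked $v$ for which near APs supply at least half of $Q_v$ and none is crowded.* For $s=1,2,4,\dots$, the members of $B_2$ with $s\le\bar R_v<2s$ have all their near APs in
$$J_s=\{i\in J:\min\{Q_i,L\}s^2\le A^2\}.$$
By (6), Lemma 2 applies to them with $\tau=A/2$ and rate bound $2s$. Summing a geometric series for each $i$, we obtain
$$R(B_2)\lesssim\sum_s\frac{s^2P(J_s)}A\lesssim\sum_{i\in J}\frac{P_i}{A}\cdot\frac{A^2}{\min\{Q_i,L\}}=Aw(J).$$

*3) The set $B_3$ of blocked $v$ with a crowded near AP $i'$.* The definition of crowded gives $\bar R_v>z$. With $d=\rho$, Lemma 3 applies to every member of $J$. Its first claim gives
$$Q(p_v,\rho)\ge2^{-\theta}Q_{i'}>2^{-\theta}A^2/\bar R_v^2.$$
The shares $P_ik_\rho(p_i,p_v)/Q(p_v,\rho)$ sum to $1$ over $i\in J$, so its second claim gives
$$R(B_3)\lesssim\sum_{i\in J}w_i\sum_{v\in B_3}R_v\min\{1,z^{-2}\bar R_v^2k_\rho(p_i,p_v)\}.$$
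Fix $i$, and again set aside a member of $F$ nearest to $p_i$, at a cost of at most $A$. Group the rest of $B_3$ by $2^\ell\le1+r_{iv}/\rho<2^{\ell+1}$. Each term in group $\ell$ is at most $R_v\bar R_v^2\min\{1,z^{-2}2^{-\theta\ell}\}$.

Apply Lemma 1 with $D=2^{\ell+1}\rho$, $d=1$ and threshold $z$. The non-exceptional members contribute
$$\lesssim\rho^2e^{-z/\theta}\sum_\ell4^\ell\min\{1,z^{-2}2^{-\theta\ell}\}\lesssim\rho^2e^{-z/\theta}z^{-4/\theta}\lesssim A.$$
By (4), the exceptional member of group $\ell$ has $\bar R_v\lesssim\lambda(1+\ell)$. Also $\lambda^2/z^2=L\lambda^2/A^2\lesssim L$ by (7). These members therefore contribute
$$\lesssim\lambda\sum_\ell(1+\ell)^3\min\{1,L2^{-\theta\ell}\}\lesssim\lambda\ln^4(eL)\lesssim A.$$

Each of the three sets thus has total rate $\lesssim Aw(J)$. ∎

### C. Price of Anarchy

We now use Lemma 4 as a smoothness inequality in the spirit of [10].

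**Theorem 1.** *Under (A1)–(A3), for every partition of the APs among operators, every coarse correlated equilibrium satisfies $\mathbb E[W]\gtrsim W^*/\Phi$.*

*Proof.* Let $\boldsymbol a^*$ be optimal and draw $\boldsymbol a$ from the equilibrium. Summing Lemma 4 over the channels gives
$$W^*\lesssim\Phi\Big(\sum_ny_n+\sum_nw_n\Big),\tag{8}$$
where $y_n$ refers to channel $a_n^*$ and $w_n$ to channel $a_n$.

Suppose one operator moves its APs to their channels in $\boldsymbol a^*$. By (2), each of its APs $v$ then has inverse SINR at most $1/\mathrm{SINR}_v(\boldsymbol a^*)+(3/\kappa)^\theta Q_v/P_v$. Since $\mathrm{SINR}_v(\boldsymbol a^*)\ge R_v$, its throughput is $\gtrsim y_v$. Summing the equilibrium conditions over the operators gives $\mathbb E\sum_ny_n\lesssim\mathbb E[W]$.

Suppose instead that the operator draws its channels independently and uniformly from their lists. Each of its APs $n$ meets any other given AP with probability at most $1/m$. Therefore
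$$\mathbb E\Big[\frac1{\mathrm{SINR}_n}\Big]\lesssim1+\frac{1}{mP_n}\sum_{i\neq n}P_ik_{in}\le\frac{2L}{P_n}.\tag{9}$$
The function $t\mapsto\ln(1+1/t)$ is convex and decreasing, so the expected throughput of $n$ is $\gtrsim P_n/L$. The equilibrium conditions give $\sum_nP_n/L\lesssim\mathbb E[W]$.

Finally, (A2) and (2) give $U_n(\boldsymbol a)\gtrsim P_n/Q_n$ on channel $a_n$. Hence $w_n\lesssim U_n(\boldsymbol a)+P_n/L$, and $\mathbb E\sum_nw_n\lesssim\mathbb E[W]$. Taking expectations in (8) completes the proof. ∎

The network size enters only in (9). We may thus replace $L$ by any number that is at least $\Lambda$ and at least $\max_n\frac1m\sum_{i\ne n}P_ik_{in}$. For identical APs with at most $\Delta$ in any unit disk, the loss is $O((\Delta/m)^{2/(\theta+2)}+\ln(e\sigma))$, however large the network is.

## IV. Worst-Case Networks

In this section each AP is its own operator, all APs share the same $m\ge2$ channels, $N\ge2m$, and $\Lambda\le N/m$. The noise does not depend on the channel. As [1] allows, it may depend on the AP, and we specify it through the SNR.

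APs are placed in co-located groups of identical APs whose sizes are multiples of $m$. Co-located APs have $d_{in}=d_n$. Every pair will satisfy $r_{in}\le d_n/2$ or $r_{in}\ge2d_n$, so (A1) holds for every choice of benchmarks.

The *balanced profile* spreads each group evenly over the channels. It is a pure Nash equilibrium: counting its own signal, an AP receives the same total power on all channels, so its own channel has the least interference.

### A. A Single Site

**Lemma 5.** *There is a network in which every pure Nash equilibrium has $W^*/W\gtrsim\ln(e\sigma)$.*

*Proof.* Place $2m$ identical APs with SNR $\sigma$ at one point. If a channel has at least three APs, another has at most one, and a move is profitable. So every pure equilibrium has two APs per channel and $W\le2m$. Giving $m-1$ APs private channels yields at least $(m-1)\ln(1+\sigma)$. ∎

For the other two networks, assume $L\ge L_0$, where $L_0\ge8^4$ is a sufficiently large constant. Put $q=N/m$ and $h=\lfloor q/2\rfloor$. Then $q\ge\sqrt L$ and $\Lambda h\asymp L$. Both networks have a *hub* at the origin, consisting of $mh$ APs of power $\Lambda$ and radius $1$.

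### B. Direct Jamming

The optimum can confine the hub to one channel. Selfish hub APs spread out and jam a large neighborhood.

**Lemma 6.** *If $\rho\le L^{1/4}$, there is a network in which every pure Nash equilibrium has $W^*/W\gtrsim L^{2/(\theta+2)}(\ln (e\rho))^{\theta/(\theta+2)}$.*

*Proof.* Let
$$H=1+\lfloor\log_4\rho\rfloor,\qquad t=\lfloor(L/H)^{1/(\theta+2)}\rfloor,\qquad K=Ht^2.$$
Then $K$ has the order of the claimed ratio, and $Kt^\theta\le L$. Since $H\lesssim\ln L$ and $L_0$ is large, we also have $t\ge2$, $K\le t^\theta$ and $K\le\sqrt L/2$.

For $0\le j<H$, block $j$ consists of the sites $4^j(2\alpha,2\beta)$ with integers $t\le\alpha,\beta<2t$. Each such site has $m$ APs of power $1$ and radius $4^j$, called *victims*. Every SNR is $1$. There are $m(h+K)\le N$ APs.

A site in block $j$ is at distance at least $2\cdot4^j$ from the rest of its block and at least $t4^j$ from the other blocks. Its distance from the hub lies between $2t4^j$ and $6t4^j$.

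Put the hub on channel $1$ and spread the victims of each site over all channels. A victim outside channel $1$ has inverse SINR
$$\lesssim1+\sum_{u\in\mathbb Z^2\setminus\{0\}}|u|^{-\theta}+Kt^{-\theta}\lesssim1.$$
Hence $W^*\gtrsim mK$.

Now take a pure equilibrium with $X_c$ hub APs and $V_c$ victims on channel $c$. Some hub AP shares its channel with at least $h-1$ others from the hub. Since it has no profitable move, every channel satisfies $X_c+O(V_c/\Lambda)\ge h-1$. So each channel has $X_c\ge h/2$ or $V_c\gtrsim L$.

At SNR $1$, any $x$ identical co-located APs on one channel together earn at most $x\ln(1+1/x)\le1$. There are $O(mK/L)$ channels with $X_c<h/2$, and each carries throughput at most $K+1$. They contribute $O(m)$ in total.

On each remaining channel the hub earns at most $1$, and each victim earns at most $2(1+6t)^\theta/(\Lambda h)\lesssim1/K$. There are $mK$ victims, so $W\lesssim m$. ∎

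### C. Indirect Jamming

Unequal radii allow a second mechanism. The hub suppresses the throughput of APs with wide coverage, and these in turn jam small APs that the hub is too distant to suppress.

**Lemma 7.** *If $\rho\ge8$, there is a network whose balanced equilibrium satisfies*
$$\frac{W^*}W\gtrsim\begin{cases}(L\rho^\theta)^{2/(\theta+4)}&\text{if }\rho\le L^{1/4},\\ \sqrt L\ln\big(e\min\{\sigma,\rho/L^{1/4}\}\big)&\text{if }\rho>L^{1/4}.\end{cases}$$

*Proof.* Let $\rho_0=\min\{\rho,L^{1/4}\}\ge8$, and put
$$b=\lfloor\rho_0/8\rfloor,\qquad\delta=2\rho/\rho_0,\qquad t=\lfloor(L/\rho_0^4)^{1/(\theta+4)}\rfloor,\qquad K=b^2t^2.$$
Then $K^2t^\theta\le L/8^4$. Moreover, $K\asymp(L\rho^\theta)^{2/(\theta+4)}$ in the first case and $K\asymp\sqrt L$ in the second.

Use the $K$ sites $3\rho(\alpha,\beta)+\delta(\alpha',\beta')$, with integers $1\le\alpha,\beta\le t$ and $0\le\alpha',\beta'<b$. Their mutual distances are at least $\delta\ge2$, and each is at most $\rho/2$ or at least $2\rho$. Their distances from the hub lie in $[3\rho,5\rho t]$.

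Each site has $m$ victims of power $1$ and radius $1$. It also has $m\lceil K/\Lambda\rceil$ *wide* APs of radius $\rho$ and power $K/\lceil K/\Lambda\rceil\in[1,\Lambda]$. Every SNR is $\sigma$. The number of APs is at most $m(h+2K+K^2/\Lambda)\le mq=N$.

Consider one channel in the balanced profile.

- The hub earns at most $h/(h-1)\le2$.
- The wide APs have total power $K^2$. Because of the hub, they earn at most $K^2(1+5t)^\theta/(\Lambda h)\lesssim1$ in total.
- Each of the $K$ victims is co-located with wide APs of total power $K$, and so earns at most $1/K$.

Thus $W\lesssim m$. Now move the hub and all wide APs to channel $1$. The sites are $\delta$-separated and $\theta>2$, so a victim on another channel has inverse SINR $\lesssim1/\sigma+\delta^{-\theta}$. Hence $W^*\gtrsim mK\ln(e\min\{\sigma,\rho/\rho_0\})$. ∎

Together, the three networks match Theorem 1.

**Theorem 2.** *Let $m\ge2$, $N\ge2m$ and $\Lambda\le N/m$. For all $\rho,\sigma\ge1$, there is a network satisfying (A1)–(A3), with $m$ common channels and one AP per operator, that has a pure Nash equilibrium with $W\lesssim W^*/\Phi$. If $\rho^\theta\le L^{2/(\theta+2)}$, and in particular if $\rho=1$, the network can be chosen so that all its pure Nash equilibria satisfy this bound.*

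*Proof.* If $L<L_0$, then $\Phi\lesssim\ln(e\sigma)$ and Lemma 5 suffices. Let $L\ge L_0$. If $\rho<8$ or $\rho^\theta\le L^{2/(\theta+2)}$, then $\rho\le L^{1/4}$ and $(L\rho^\theta)^{2/(\theta+4)}\lesssim L^{2/(\theta+2)}$, so Lemma 5 or Lemma 6 suffices. Otherwise, use whichever of Lemmas 5–7 corresponds to the largest term of (3). ∎

For identical APs with $\theta=4$ and bounded SNR, the worst-case PoA is therefore $\Theta((m/N)^{1/3})$. No rule for selecting among pure equilibria improves this order.

## V. Cooperative AP Channel Selection

The cooperative algorithm [1, Algorithm 1] starts from independent uniformly random channels. In each iteration, a uniformly random AP redraws its channel with probability proportional to $\exp(\gamma W)$. Its stationary throughput approaches $W^*$ as $\gamma\to\infty$. We allow $\gamma\ge0$ to change in every iteration as any function of the history.

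**Theorem 3.** *For every $\theta>2$, there are a constant $c>0$ and arbitrarily large two-channel networks of $N$ APs with the following properties. They satisfy (A1)–(A3) with $\Lambda=\rho=\sigma=m=1$, and $d_{in}=d_{ni}$. Under every schedule for $\gamma$, with probability at least $1-e^{-cN}$, all profiles visited in the first $e^{cN}$ iterations have $W\lesssim N^{-2/(\theta+2)}W^*$.*

*Proof.* Use the nearest boundary point as the benchmark, so that $d_{in}=|r_{in}-1|$. Let $h$ be a large multiple of $4$, and let $t=\lfloor c_0h^{1/(\theta+2)}\rfloor$ for a small constant $c_0>0$. Place

- $2h$ hub APs at the origin, with list $\{1,2\}$;
- $h$ APs at $(-3,0)$, with list $\{2\}$;
- one victim at each point $(2\alpha,2\beta)$ with integers $t\le\alpha,\beta<2t$, with list $\{1\}$.

Thus channel $1$ is vacant in the eastern half-plane and channel $2$ in the western one. We have $N=3h+t^2\le4h$.

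Let $\varepsilon=2^{-\theta}$ and $\psi(y)=\ln(1+1/y)$. The gain between victim $v$ and the hub is $g_v=(|p_v|-1)^{-\theta}\in[(6t)^{-\theta},t^{-\theta}]$, so $g=\sum_vg_v\le1$. Let $\nu_v$ be the noise at $v$ plus the interference from the other victims. Then $1\le\nu_v\lesssim1$. When $x$ hub APs use channel $2$, the system throughput is

$$\begin{aligned}W(x)={}&x\psi(x+\varepsilon h)+h\psi(h+\varepsilon x)+(2h-x)\psi(2h-x+g)\\&+\sum_v\psi\big(\nu_v+g_v(2h-x)\big).\end{aligned}\tag{10}$$

Hence $W^*\ge W(2h)\gtrsim t^2\asymp N^{2/(\theta+2)}$. For $x\le3h/2$, each of the first three terms is at most $1$, and the last is at most $2t^2(6t)^\theta/h\lesssim1$. It remains to show that $x$ is unlikely to reach $3h/2$.

Put $\xi=x/h$. As $h\to\infty$, the function $h\psi(hy)=\int_0^1(y+u/h)^{-1}du$ converges to $1/y$, together with its derivative, uniformly on compact subsets of $(0,\infty)$. On $[5/4,3/2]$, the sum of the first three terms of (10) therefore converges in the same sense to
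$$f(\xi)=\frac\xi{\xi+\varepsilon}+\frac1{1+\varepsilon\xi}+1,\qquad f'(\xi)=\frac\varepsilon{(\xi+\varepsilon)^2}-\frac\varepsilon{(1+\varepsilon\xi)^2}.$$
Since $\xi+\varepsilon>1+\varepsilon\xi$ for $\xi>1$, we have $f'\le-c_1$ on this interval, where $c_1>0$ depends only on $\theta$.

As $|\psi'(y)|\le y^{-2}$, the derivative of the last term of (10) with respect to $\xi$ is at most $\sum_v4/(g_vh)\le4\cdot6^\theta c_0^{\theta+2}$. Choose $c_0$ to make this at most $c_1/2$. For large $h$, the function $W$ is then decreasing on $[5h/4,3h/2]$.

Let $5h/4<x<3h/2$. Whatever the value of $\gamma\ge0$, the next iteration increases $x$ with probability at most $(2h-x)/(2N)$ and decreases it with probability at least $x/(2N)$. The ratio of these bounds is at most $3/5$, so $(5/3)^x$ is a supermartingale until $x$ leaves the interval. By optional stopping, an excursion from $5h/4+1$ reaches $3h/2$ before $5h/4$ with probability at most $(3/5)^{h/4-1}$.

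By Hoeffding's inequality, the initial $x$ exceeds $5h/4$ with probability at most $e^{-h/16}$. At most $T$ excursions begin in $T$ iterations. The probability of reaching $3h/2$ in that time is thus at most
$$e^{-h/16}+T(3/5)^{h/4-1}.$$
Taking $T=\lfloor e^{cN}\rfloor$ with $c$ small completes the proof. ∎

By Theorem 1, every selfish equilibrium of these networks already attains an $\Omega(N^{-2/(\theta+2)})$ fraction of the optimum.

## VI. Related Work

The closest work is [1], which supplies the model, the cooperative algorithm and an instance-dependent PoA bound. Our estimate (9) is a randomized form of its Lemma 2.

Other efficiency results for channel selection use different interference models. Halldórsson *et al.* [2] studied spectrum sharing games in which neighboring APs need distinct channels. Law *et al.* [3] found the exact PoA of wireless congestion games in which a player's share depends on the number of users of its channel. Perlaza *et al.* [4] considered channel selection with a single receiver. Bistritz and Leshem [5] showed that selfish rate maximization can be arbitrarily inefficient under sufficiently strong interference. These models do not capture the effect of planar path loss, which produces the exponents in (3).

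For the geometric physical model, Andrews and Dinitz [6], Dinitz [7], and Ásgeirsson and Mitra [8] analyzed games in which a link either meets an SINR threshold or prefers to stay silent. Here every AP transmits, however low its rate, and the jamming caused by such APs is the main source of loss. The averaging and nearest-neighbor argument behind Lemma 2 comes from [8] and from Halldórsson and Mitra [9]. The passage from a pointwise inequality to coarse correlated equilibria follows Roughgarden [10].

Kauffmann *et al.* [11] applied Gibbs sampling to channel selection. Exponential lower bounds for annealing in other problems go back to Sasaki and Hajek [12], and the drift argument in Section V is standard. The new part is the network that creates the drift while attaining the loss in Theorem 1.

## VII. Conclusion

Under (A1)–(A3), with $N\ge2m\ge4$ and $\Lambda\le N/m$, the worst-case PoA of planar AP channel selection is $\Theta(1/\Phi)$. The guarantee persists when operators own several APs. With location-dependent channel lists, the cooperative algorithm of [1] can need exponential time to improve on its order.

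Several cases remain open. We have not determined the loss for power ratios above $N/m$, nor the loss of the best equilibrium when the radii differ widely. It would also be interesting to know whether the cooperative algorithm can be trapped at the same loss when all APs have the same channel list.

## References

[1] X. Chen and J. Huang, "Database-assisted distributed spectrum sharing," arXiv:1301.2848, 2013.

[2] M. M. Halldórsson, J. Y. Halpern, L. Li, and V. S. Mirrokni, "On spectrum sharing games," *Distributed Computing*, 2010.

[3] L. M. Law, J. Huang, and M. Liu, "Price of anarchy of wireless congestion games," technical report, The Chinese University of Hong Kong.

[4] S. M. Perlaza, S. Lasaulce, and M. Debbah, "Equilibria of channel selection games in parallel multiple access channels," *EURASIP Journal on Wireless Communications and Networking*, 2013:15.

[5] I. Bistritz and A. Leshem, "Game theoretic dynamic channel allocation for frequency-selective interference channels," arXiv:1705.02957, 2017.

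[6] M. Andrews and M. Dinitz, "Maximizing capacity in arbitrary wireless networks in the SINR model: Complexity and game theory," *IEEE INFOCOM*, 2009.

[7] M. Dinitz, "Distributed algorithms for approximating wireless network capacity," *IEEE INFOCOM*, 2010.

[8] E. I. Ásgeirsson and P. Mitra, "On a game theoretic approach to capacity maximization in wireless networks," *IEEE INFOCOM*, 2011.

[9] M. M. Halldórsson and P. Mitra, "Nearly optimal bounds for distributed wireless scheduling in the SINR model," *ICALP*, 2011.

[10] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *ACM STOC*, 2009.

[11] B. Kauffmann, F. Baccelli, A. Chaintreau, V. Mhatre, K. Papagiannaki, and C. Diot, "Measurement-based self organization of interfering 802.11 wireless access networks," *IEEE INFOCOM*, 2007.

[12] G. H. Sasaki and B. Hajek, "The time complexity of maximum matching by simulated annealing," *Journal of the ACM*, 1988.
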